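# When is optimal transport a counterfactual? A dimension threshold for monotone causal models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport maps are often used to match outcomes across treatments. De Lara and Ganassali showed that an acyclic causal model can produce such a map only if the map acts coordinate by coordinate. We ask how much is gained by allowing feedback between the outcomes, while each outcome remains monotone in its own independent noise.

The answer depends on the number of outcomes. With two outcomes, the optimal transport map between any two smooth positive densities is the counterfactual map of such a model. For finitely many treatments, path independence is the only obstruction.

With three outcomes or more, this fails already for a binary treatment, where path independence is automatic. For every positive source density, we construct a smooth optimal transport map that moves an arbitrarily small share of the population by an arbitrarily small amount, and yet forces the noises of every monotone model to have nearly the same copula as the outcomes. Independent noises are thus excluded unless the outcomes are themselves independent. A second construction gives counterexamples arbitrarily close to the identity in any $C^\ell$ norm. Gaussian pairs never exhibit the obstruction.

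## 1 Introduction

**Optimal transport as a counterfactual.** A randomized trial reveals the laws $P_0$ and $P_1$ of a vector of outcomes without and with treatment. It does not reveal which treated outcome goes with which untreated one. A common proposal is to match them by the cyclically monotone (CM) map $\mathrm{CM}(P_0,P_1)$, which is the optimal transport map for the quadratic cost when second moments are finite (De Lara et al., 2024; Torous et al., 2024).

De Lara and Ganassali (2025) examine whether a structural causal model (SCM) can justify this choice, and find two obstacles. First, CM maps between three or more laws need not compose. Second, a CM counterfactual map of an acyclic SCM must be diagonal. The Knothe–Rosenblatt (KR) map, in contrast, always comes from an acyclic SCM whose mechanisms increase in the noises. Their framework allows cycles, and they leave open which models, beyond linear ones and isolated examples, produce CM counterfactuals (Sections 4.2.1 and 5.3 there).

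**Dropping acyclicity.** Neither obstacle applies to a cyclic model with a binary treatment. One may therefore hope that their existence result for KR maps extends to CM maps once feedback is allowed. Call an SCM *monotone* if each outcome is a function of the treatment, of the other outcomes and of its own noise, and is non-decreasing in that noise (Definition 2.1). We determine the dimensions in which the extension holds.

**Theorem 1.1 (Dimension threshold).** *For $d\ge1$, the following are equivalent.*

- *(i) $d\le2$.*
- *(ii) For all $P_0,P_1$ with smooth, everywhere positive densities on $\mathbb R^d$, some monotone SCM has interventional marginals $P_0,P_1$ and counterfactual map $\mathrm{CM}(P_0,P_1)$.*

*In (ii), mechanisms may take infinite values away from the solution. The equivalence persists if (ii) is restricted to bi-Lipschitz CM maps and the mechanisms are required to be real-valued and continuous.*

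The negative half assumes no regularity of the mechanisms, and nothing about the marginal laws of the noises.

**Paper outline.** Section 2 introduces monotone models and treats two easy cases. Section 3 gives the existence theorem in the plane. Section 4 constructs the counterexamples in higher dimensions. Section 5 discusses the scope of the results and earlier work. Proofs are in the appendices.

### Basic notation

We write $e_1,\dots,e_d$ for the canonical basis, $x_{-i}$ for $x$ without its $i$th coordinate, $B(x,r)$ for a closed ball, $T\sharp P$ for a pushforward, and $\square$ for the uniform law on $(0,1)^d$. Inequalities between vectors are coordinatewise. A *positive density* is positive almost everywhere on $\mathbb R^d$, and *smooth* means $C^\infty$.

A *regular CM map* is a $C^1$ diffeomorphism $T$ of $\mathbb R^d$ that is the gradient of a convex function. Its Jacobian is symmetric positive definite. We use two known facts.

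- If $T$ is a regular CM map and $P$ has a density, then $T=\mathrm{CM}(P,T\sharp P)$ (McCann, 1995).
- If $P$ and $P'$ have everywhere positive, locally Hölder densities on $\mathbb R^d$, then $\mathrm{CM}(P,P')$ is regular (Cordero-Erausquin and Figalli, 2019, Corollary 5).

## 2 Monotone causal models

### 2.1 Problem setup

Let $\mathcal A\ni0$ be a finite set of treatment values. Under the intervention $A=a$, an SCM determines the outcomes through equations
$$x_i=f_i(a,x_{\mathrm{pa}(i)},u_i),\qquad i\in[d],$$
where the mechanisms $f_i$ are Borel and the real noises $U_1,\dots,U_d$ are independent. The graph may have cycles.

As in De Lara and Ganassali (2025, Section 3.2), we require that for almost every $u$ this system have exactly one solution $g_a(u)$, with $g_a$ Borel and injective. The *interventional marginals* are the laws $P_a$ of $g_a(U)$. The *counterfactual maps* are $C_{a'\leftarrow a}=g_{a'}\circ g_a^{-1}$. They are *path independent*, meaning that $C_{a''\leftarrow a}=C_{a''\leftarrow a'}\circ C_{a'\leftarrow a}$.

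In our constructions, $A$ has no parents. In our impossibility results, its position in the graph is irrelevant.

**Definition 2.1 (Monotone SCM).** An SCM is *monotone* if every $f_i$ has the form $f_i(a,x_{-i},u_i)$ and is non-decreasing in $u_i$.

We let the outcome variables range over $[-\infty,\infty]$, although the solution $g_a(U)$ is always finite. The model is *real-valued* if they range over $\mathbb R$. Our negative results cover both conventions.

**Remark 2.2 (Self-loops).** The question is empty if $x_i$ may be its own parent. Indeed, the equations $x_i=x_i+u_i-g_a^{-1}(x)_i$ encode any family of bijections $g_a$.

### 2.2 Ranks of the noises

To measure the confounding that a transport map requires, we drop the independence of the noises.

**Definition 2.3 (Monotone representation).** Let $X\sim P_0$. A *monotone representation* of $(P_0,T)$ consists of a random vector $U\in\mathbb R^d$ with arbitrary law, and Borel functions $f_i$, non-decreasing in their last argument, such that almost surely
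$$X_i=f_i(0,X_{-i},U_i),\qquad T(X)_i=f_i(1,T(X)_{-i},U_i),\qquad i\in[d].\tag{1}$$
Its *ranks* are $V_i=F_{U_i}(U_i)$, where $F_{U_i}$ is the c.d.f. of $U_i$.

A monotone SCM with marginal $P_0$ and $C_{1\leftarrow0}=T$ gives a monotone representation with independent ranks. The next lemma contains all that we use about such representations.

**Lemma 2.4 (Ranks increase along lines).** *Let $P_0$ have a positive density and let $T$ be a regular CM map. In any monotone representation, each $V_i$ is uniform on $(0,1)$ and equals $h_i(X)$ almost surely, for a Borel function $h_i:\mathbb R^d\to[0,1]$. There is a set $G$ of full Lebesgue measure such that, for $x,x'\in G$,*
$$h_i(x)\le h_i(x')\quad\text{whenever}\quad x'-x\in\mathbb R_+e_i\ \text{ or }\ T(x')-T(x)\in\mathbb R_+e_i.\tag{2}$$

### 2.3 Two specific cases

**Proposition 2.5 (Product sources and Gaussian pairs).** *Let $d\ge1$ and let $T=\mathrm{CM}(P_0,P_1)$ be regular. Then $T$ is the counterfactual map of a real-valued monotone SCM with marginals $P_0,P_1$ in each of the following cases:*

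- *(i) $P_0$ is a product measure;*
- *(ii) $P_0$ and $P_1$ are nondegenerate Gaussians.*

*In case (ii), each $f_i(a,\cdot,\cdot)$ can be taken affine.*

The proof of (i) takes $U=X$. For an arbitrary $P_0$, the same choice gives a monotone representation whose noises are as dependent as the outcomes. Theorem 4.1 shows that this trivial representation can be nearly the only one.

## 3 Two outcomes: feedback is enough

### 3.1 Existence of CM counterfactuals

A $2\times2$ matrix is a *P-matrix* if its diagonal entries and its determinant are positive. This class contains the positive definite matrices and the triangular matrices with positive diagonal. The next theorem therefore covers both CM and KR diffeomorphisms.

**Theorem 3.1 (Planar representation).** *Let $(P_a)_{a\in\mathcal A}$ have densities on $\mathbb R^2$. Let $(T_{a'\leftarrow a})$ be a path independent family of transport maps between them, each a $C^1$ diffeomorphism of $\mathbb R^2$ whose Jacobian is everywhere a P-matrix. Then some monotone SCM has interventional marginals $(P_a)$ and counterfactual maps $(T_{a'\leftarrow a})$.*

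*If moreover all the maps are CM and Lipschitz, and $P_0$ has a positive density, then the mechanisms can be taken real-valued and continuous.*

Since counterfactual maps are always path independent, the regularity result recalled above gives a characterization.

**Corollary 3.2 (CM counterfactuals in the plane).** *Let $(P_a)_{a\in\mathcal A}$ have everywhere positive, locally Hölder densities on $\mathbb R^2$. The maps $\mathrm{CM}(P_a,P_{a'})$ are the counterfactual maps of a monotone SCM with these marginals if and only if they are path independent. This always holds when $|\mathcal A|=2$.*

### 3.2 From transport maps to tilings

Define the open cones
$$K_1=\{v:v_1>0,\ v_2>0\},\qquad K_2=\{v:v_1>0>v_2\},$$
and write $\xi\prec_i\xi'$ when $\xi'-\xi\in K_i$. The first step finds coordinates in which raising the $i$th outcome, under any treatment, is a move in $K_i$.

**Lemma 3.3 (Common coordinates).** *In the setting of Theorem 3.1, there is a diffeomorphism $\sigma$ from $\mathbb R^2$ onto an open subset of $\mathbb R^2$ such that every $\sigma_a:=\sigma\circ T_{0\leftarrow a}$ satisfies*
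$$\partial_1\sigma_a\in K_1,\qquad\partial_2\sigma_a\in K_2\qquad\text{everywhere}.$$
*If the maps are CM and Lipschitz, one can ensure that in each row of $\mathrm{Jac}(\sigma_a)$ the absolute values of the two entries have a ratio in $[1/L,L]$, for a constant $L$.*

It remains to find two independent uniform variables, the $i$th one increasing for $\prec_i$. For a finite population, this is a tiling problem.

**Lemma 3.4 (Ordered tilings).** *Let $\xi^1,\dots,\xi^n\in\mathbb R^2$ have distinct first coordinates and distinct second coordinates. The unit square can be tiled by rectangles $R_1,\dots,R_n$ of area $1/n$ so that $\xi^k\prec_i\xi^l$ implies $u_i\le u'_i$ for all $u\in R_k$ and $u'\in R_l$.*

**Proposition 3.5 (Monotone uniformization).** *For every probability measure $\mu$ with a density on $\mathbb R^2$, there is a Borel map $\Psi:\mathbb R^2\to[0,1]^2$ such that $\Psi\sharp\mu=\square$ and*
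$$\Psi_i(\xi)\le\Psi_i(\xi')\qquad\text{whenever }\xi'-\xi\in\overline{K_i}.$$

The noise in Theorem 3.1 is $U=\Psi(\sigma(X))$, where $X\sim P_0$. The mechanisms are read off the level curves of its two coordinates. The remaining work is to show that the resulting cyclic system has no second solution.

## 4 Three outcomes or more: optimal transport forces confounding

### 4.1 Two counterexamples

**Theorem 4.1 (Forced confounding).** *Let $d\ge3$ and $\varepsilon>0$. Let $P_0$ have a positive density and marginal c.d.f.s $F_1,\dots,F_d$. There is a smooth regular CM map $T$, equal to the identity outside a compact set, such that:*

- *(i) $\sup_x\|T(x)-x\|\le\varepsilon$ and $P_0(T\ne\mathrm{Id})\le\varepsilon$;*
- *(ii) the ranks of every monotone representation of $(P_0,T)$ satisfy*
$$\mathbb P\Big(\max_i|V_i-F_i(X_i)|>\varepsilon\Big)\le\varepsilon.$$

So the copula of the noises is within $\varepsilon$ of the copula of $P_0$, in the Prokhorov distance associated with the sup norm. By choosing $P_0$, one can force any dependence structure to any precision. For instance, all the noises can be forced to be nearly comonotone.

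**Corollary 4.2 (Admissible sources).** *Let $d\ge3$ and let $P_0$ have a positive density. Every smooth regular CM map is the counterfactual map $C_{1\leftarrow0}$ of some monotone SCM with marginal $P_0$ if and only if $P_0$ is a product measure.*

**Example 4.3 (A Gaussian source).** Let $P_0$ be a centered nondegenerate Gaussian on $\mathbb R^3$ with $\mathrm{corr}(X_1,X_2)=1/2$, so that $\mathbb P(X_1\le0,X_2\le0)=1/3$. Apply Theorem 4.1 with $\varepsilon=1/30$. Then $\mathbb P(V_1\le8/15,\ V_2\le8/15)\ge3/10$. Independence would give $(8/15)^2<0.29$.

The maps of Theorem 4.1 are close to the identity, but their Jacobians are not. A bound on the derivatives does not restore the representation.

**Theorem 4.4 (Counterexamples near the identity).** *Let $d\ge3$, $\ell\ge1$ and $\varepsilon>0$. There are a law $P_0$ with a smooth, everywhere positive density and a smooth regular CM map $T$, equal to the identity outside a compact set, such that $\|T-\mathrm{Id}\|_{C^\ell}\le\varepsilon$ and no monotone representation of $(P_0,T)$ has independent noises.*

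### 4.2 Lenses and wires

Suppose that $\mathrm{Jac}(T)=H$ on a ball, which we call a *lens*. By (2), the function $h_i$ increases there in the direction $H^{-1}e_i$. This can be any direction with a positive $i$th coordinate. Lenses can be prescribed freely, as long as they are disjoint.

**Lemma 4.5 (Lenses).** *Let $B_k=B(c_k,r_k)$ be finitely many balls and let $H_k$ be symmetric positive definite matrices. Let $r'_k>r_k$ be such that the balls $B'_k=B(c_k,r'_k)$ are disjoint.*

- *(i) For all small $\tau>0$, there is a smooth regular CM map $T$ that is the identity outside $\bigcup_kB_k'$, preserves each $B'_k$, and equals $c_k+\tau H_k(x-c_k)$ on $B_k$.*
- *(ii) Suppose that $r'_k=2r_k$, $r_k\in[r,2r]$ and $\|H_k-\mathrm{Id}\|\le\theta$, with $\theta$ small enough in terms of $d$. Then one can take $\tau=1$ and have $\|D^j(T-\mathrm{Id})\|_\infty\le C_{j,d}\,\theta\,r^{1-j}$ for all $j\ge0$.*

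A row of lenses carries an inequality on $h_i$ along a prescribed curve. An *$i$-wire* is a polygonal path whose edge vectors $\Delta$ satisfy $\Delta_i>0$ and together span $\mathbb R^d$. Its *slope* is the largest value of $\|\Delta_{-i}\|/\Delta_i$.

**Lemma 4.6 (Wires).** *Let $O$ be an open set containing an $i$-wire from $p$ to $q$. For all small $r>0$, there are finitely many disjoint balls $B_k\subset O$ with radii in $[r,2r]$, positive definite matrices $H_k$, and $\rho>0$, with the following property.*

*Let $T$ be a regular CM map whose Jacobian on each $B_k$ is a constant positive multiple of $H_k$. Then every bounded Borel function $h_i$ that satisfies (2) on a set of full measure also satisfies*
$$\operatorname*{ess\,sup}_{B(p-\lambda e_i,\rho)}h_i\ \le\ \operatorname*{ess\,inf}_{B(q+\lambda'e_i,\rho)}h_i\qquad\text{for all }\lambda,\lambda'\ge0.\tag{3}$$
*If the wire has a small enough slope $\theta$, one can ensure that the doubled balls are disjoint and lie in $O$, and that $\|H_k-\mathrm{Id}\|\le C\theta$ for an absolute constant $C$.*

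Lemmas 4.5 and 4.6 also hold in the plane. In the proof of Theorem 4.1, the dimension matters only because wires must not cross.

**Lemma 4.7 (Disjoint wires).** *Let $d\ge3$. Consider finitely many triples $(i,p,q)$ with $p_i<q_i$, all the endpoints being distinct. There are pairwise disjoint wires, one $i$-wire from $p$ to $q$ for each triple, whose edge vectors are as close as desired to $(q-p)/d$.*

Theorem 4.4 uses only wires of small slope, laid out on the following configuration. The lemma is a discrete form of a known failure of the Loomis–Whitney inequality for Lipschitz curves (see Section 5.2).

**Lemma 4.8 (Few chains).** *For every integer $m\ge1$, there is a finite set $J\subset\mathbb Z^3$ with the following property. For $i=1,2,3$, it splits into $N_i$ sequences whose consecutive differences $v$ satisfy $v_i>0$ and $\|v_{-i}\|\le v_i/m$, and*
$$N_1N_2N_3<|J|^2.$$

### 4.3 Take home message: what feedback can justify

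Theorem 1.1 follows from Proposition 2.5(i) for $d=1$, from Theorem 3.1 for $d=2$, and from Corollary 4.2 for $d\ge3$. In the last case, take $P_0$ to be a correlated Gaussian. The map given by Theorem 4.1 is then bi-Lipschitz, and its target has a smooth, everywhere positive density.

The table shows which regular CM maps have a monotone explanation for a binary treatment.

| Model | $d=2$ | $d\ge3$ |
|---|---|---|
| Acyclic, independent noises (De Lara and Ganassali, 2025) | only diagonal maps | only diagonal maps |
| Feedback, independent noises | all | not all, even near the identity |
| Feedback, dependent noises | all | all |

With two outcomes, an optimal transport counterfactual can always be read as the equilibrium of a feedback system. With three, choosing it can commit the analyst to hidden confounding or to non-monotone mechanisms.

## 5 Further discussions

### 5.1 On the scope of the results

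Both counterexamples also exclude SCMs without self-loops whose mechanisms $f_i(a,\cdot,\cdot)$ are continuous on $\mathbb R^{d-1}\times I_i$, for intervals $I_i$, and injective in the noise. Such a mechanism is strictly monotone in the noise, in a direction that depends only on $(i,a)$. Compare two typical points on a line parallel to $e_i$ in the region where $T=\mathrm{Id}$. By (1), the directions for $a=0$ and $a=1$ agree. After changing the signs of some noises, the model is monotone.

The planar theorem has limits. It requires differentiable maps and finitely many treatments. Its mechanisms are non-decreasing in the noise, and we do not prove that they are strictly increasing.

### 5.2 Related works

The closest work is De Lara and Ganassali (2025), whose framework and question we take up. De Lara et al. (2024) give examples of SCMs with CM counterfactuals. Torous et al. (2024) characterize CM counterfactuals by cyclic comonotonicity of the maps $g_a$. That criterion does not say whether the $g_a$ come from scalar structural equations. The path independence obstruction is due to Dance and Bloem-Reddy (2025) and needs three treatment values. Ribeiro et al. (2025) and Braun et al. (2026) study identification and testing for vector-valued mechanisms that are optimal transports from a fixed reference law. To our knowledge, neither side of Theorem 1.1 was known for $d\ge2$.

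Several tools come from elsewhere. The facts on P-matrices go back to Gale and Nikaido (1965). Encoding a rectangle packing by two complementary orders is the sequence-pair method of Murata et al. (1996). The optimization in Lemma 3.4 is the entropy splitting argument of Csiszár et al. (1990), and related tilings with prescribed areas appear in Eppstein et al. (2012). Alberti et al. (2005) use the same planar duality between chains and antichains to study null sets.

Guth (2015) proves a multilinear Kakeya inequality for Lipschitz curves with a small loss. Proposition 3.1 of arXiv:2612.20799 shows that a loss is unavoidable in dimension at least three, however small the slopes. We claim no novelty for the counting phenomenon in Lemma 4.8, and give a direct proof of the form that we need.

### 5.3 Open questions

We do not know whether Corollary 3.2 holds for arbitrary planar densities, or always with real-valued mechanisms. For $d\ge3$, we do not know whether a linear CM map with a non-Gaussian source can be a counterexample, or whether both marginals can be log-concave.

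## 6 Conclusion

Once feedback is allowed, the existence theorem for KR counterfactuals extends to regular CM maps in the plane, and in no higher dimension. In the plane, the monotonicity constraints of all the treatments fit into two complementary orders. From dimension three on, the constraints can pass around one another and nearly determine the noises.

## A Proofs of Section 2

**Proof of Lemma 2.4.** Fix $i$, and set
$$I(x)=\{u: f_i(0,x_{-i},u)=x_i,\ f_i(1,T(x)_{-i},u)=T(x)_i\}.$$
If $x\ne x'$ are related as in (2), monotonicity of $f_i$ shows that every element of $I(x)$ is strictly smaller than every element of $I(x')$.

For $x$ in a Borel set of full measure, the conditional law of $U_i$ given $X=x$ is carried by $I(x)$. Along a line parallel to $e_i$, the convex hulls of the sets $I(x)$ are disjoint intervals. Hence at most countably many of these conditional laws on the line fail to be Dirac masses. By Fubini's theorem, $U_i=\eta(X)$ almost surely, for a Borel function $\eta$ with $\eta(x)\in I(x)$ on a Borel set $G_i$ of full measure.

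A level set of $\eta$ in $G_i$ meets each such line at most once, so it is null. Thus $U_i$ is atomless and $V_i$ is uniform. Take $h_i=F_{U_i}\circ\eta$ and $G=\bigcap_iG_i$. ∎

**Proof of Proposition 2.5.** *Item (i).* Write $T=\nabla\varphi$, so that $T^{-1}=\nabla\varphi^*$. The conjugate $\varphi^*$ has a positive definite Hessian, and it is superlinear because $\varphi$ is finite. Hence $y_i\mapsto\partial_i\varphi^*(y)$ is an increasing bijection of $\mathbb R$. Let $f_i(1,y_{-i},\cdot)$ be its inverse, let $f_i(0,x_{-i},u_i)=u_i$, and take $U\sim P_0$. The two systems read $x=u$ and $\nabla\varphi^*(y)=u$. So $g_0=\mathrm{Id}$ and $g_1=T$.

*Item (ii).* After translations, $P_0=\mathcal N(0,\Sigma)$ and $T(x)=Hx$ with $H$ positive definite. It suffices to find $W$ such that $W\Sigma W^\top=\mathrm{Id}$ and both $W$ and $WH^{-1}$ have positive diagonals. Indeed, take $U\sim\mathcal N(0,\mathrm{Id})$, and solve the $i$th equations of $Wx=u$ and $WH^{-1}y=u$ for $x_i$ and $y_i$.

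Write $W=Q\Sigma^{-1/2}$ and maximize
$$\Phi(Q)=\sum_i\log W_{ii}+\sum_i\log(WH^{-1})_{ii}$$
over $\|Q\|_{\mathrm{op}}\le1$, with $\log t=-\infty$ for $t\le0$. This function is upper semicontinuous, and finite at small positive multiples of $\Sigma^{1/2}$. At a maximizer $Q$, its derivative is $E\mapsto\mathrm{tr}(EN)$, where
$$N=\Sigma^{-1/2}(D_0D_1^{-1}+H^{-1})D_1$$
and $D_0,D_1$ are diagonal matrices with positive diagonals. So $N$ is invertible, and $Q$ maximizes $\mathrm{tr}(\,\cdot\,N)$ on the unit ball.

Take a singular value decomposition $N=O_1SO_2$. Maximality forces the contraction $O_2QO_1$ to have all its diagonal entries equal to $1$, so it is the identity. Hence $Q$ is orthogonal, as required. ∎

## B Proofs of Section 3

**Proof of Lemma 3.3.** P-matrices are stable under inversion and transposition. A P-matrix $M$ has two further properties.

- There is $v>0$ with $Mv>0$. If $M_{12}\ge0$, take $v=(\delta,1)$ with $\delta$ small. If $M_{21}\ge0$, take $v=(1,\delta)$. Otherwise take $v=(M_{22}-M_{12},M_{11}-M_{21})$, for which $Mv=(\det M)(1,1)$.
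- We cannot have $M(1,1)<0$, since this would give $M_{12}M_{21}>M_{11}M_{22}$.

Let $J_a=\mathrm{Jac}(T_{a\leftarrow0})(x)$, and consider the open convex cones
$$S_a(x)=\{\alpha:J_a^{-\top}\alpha>0\}.$$
By path independence, $(J_bJ_a^{-1})^\top$ is a P-matrix. If $v$ is given by the first property for this matrix, then $J_b^\top v\in S_a(x)\cap S_b(x)$. By the second property, no $S_a(x)$ contains $-(1,1)$. The cones thus correspond to finitely many pairwise intersecting intervals of a punctured circle, and so they have a common point.

A vector that is common to the cones at $x$ remains so near $x$. A partition of unity therefore gives a smooth field $\alpha(x)\in\bigcap_aS_a(x)$. Since $J_0=\mathrm{Id}$, we have $\alpha>0$.

In the coordinates $p=x_1-x_2$ and $q=x_1+x_2$, the curves orthogonal to $\alpha$ solve
$$\frac{dq}{dp}=\frac{\alpha_2-\alpha_1}{\alpha_1+\alpha_2}\in(-1,1).$$
They are therefore defined for all $p\in\mathbb R$. Let $s(x)$ be the value at $p=0$ of the solution through $x$. The function $s$ is smooth, is constant on these curves, and has $\partial_qs>0$. So $\nabla s$ is a positive multiple of $\alpha$. By the chain rule, both partial derivatives of each $s\circ T_{0\leftarrow a}$ are positive.

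Conjugating by the reflection $x_2\mapsto-x_2$ preserves P-matrices. The same argument thus gives a function $t$ with $\partial_1(t\circ T_{0\leftarrow a})>0>\partial_2(t\circ T_{0\leftarrow a})$ for all $a$.

Put $\sigma=(s,t)$. Its Jacobian determinant is negative. It is injective, because for $x\neq x'$ the function $s$ separates the two points when $(x'_1-x_1)(x'_2-x_2)\ge0$, and $t$ separates them otherwise.

If the maps are CM and Lipschitz, the tuples $(J_a)_a$ lie in a compact set of tuples for which $J_0=\mathrm{Id}$ and all the $J_bJ_a^{-1}$ are positive definite. Near each such tuple, a single vector $\alpha$ works with bounded ratios. By compactness, there is $L$ such that the cones still intersect when we require the ratio of the entries of $J_a^{-\top}\alpha$ to lie in $(1/L,L)$. Use these smaller open convex cones, for both $s$ and $t$. ∎

**Proof of Lemma 3.4.** Any two of the points are comparable for exactly one of $\prec_1$ and $\prec_2$. Let $w$ maximize $\sum_k\log w_k$ over the polytope
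$$\Big\{w\ge0:\ \sum_{k\in C}w_k\le1\text{ for every }\prec_1\text{-chain }C\Big\}.$$
A $\prec_2$-chain $D$ meets each $\prec_1$-chain at most once, so its indicator vector lies in the polytope. Differentiating at $w$ towards this vector gives $\sum_{k\in D}1/w_k\le n$.

Put $w^1_k=w_k$ and $w^2_k=1/(nw_k)$. Then every $\prec_i$-chain has $w^i$-weight at most $1$. Let $b^i_k$ be the largest $w^i$-weight of a possibly empty $\prec_i$-chain strictly below $\xi^k$, and set
$$R_k=[b^1_k,b^1_k+w^1_k]\times[b^2_k,b^2_k+w^2_k]\subset[0,1]^2.$$
If $\xi^k\prec_i\xi^l$, then $b^i_k+w^i_k\le b^i_l$. This is the required order property, and it shows that the rectangles have disjoint interiors. Each has area $1/n$, so they tile the square. ∎

We use two standard facts below.

- **(F1)** A function on $\mathbb R^2$ that is monotone in each coordinate, in a fixed direction, is Fréchet differentiable almost everywhere (Chabrillac and Crouzeix, 1987).
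- **(F2)** For a map from $\mathbb R^2$ to $\mathbb R^2$, the set where it is differentiable with singular Jacobian has a null image. This follows from the area formula, since the map is Lipschitz on each of countably many pieces of that set (Federer, 1969, 3.1.8 and 3.2.3).

**Proof of Proposition 3.5.** Take a typical i.i.d. sequence $(\xi^k)$ from $\mu$. Its coordinates are distinct and its empirical measures converge to $\mu$. Apply Lemma 3.4 to the first $n$ points, and set $\pi_n=\sum_k\delta_{\xi^k}\otimes\mathrm{Leb}|_{R_k}$. A subsequence converges weakly to a coupling $\pi$ of $\mu$ and $\square$.

Each point of $\operatorname{supp}\pi$ is a limit of points of $\operatorname{supp}\pi_n$ along this subsequence, and $K_i$ is open. So for $(\xi,u),(\xi',u')\in\operatorname{supp}\pi$, the relation $\xi\prec_i\xi'$ implies $u_i\le u_i'$. Define
$$\Psi_i(\xi)=\sup\{u_i:(\zeta,u)\in\operatorname{supp}\pi,\ \zeta\prec_i\xi\},\qquad\sup\varnothing=0.$$
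This function is lower semicontinuous. It is monotone for $\overline{K_i}$, since $K_i+\overline{K_i}\subset K_i$.

If $(\xi,u)\in\operatorname{supp}\pi$, then $\Psi_i(\xi)\le u_i\le\Psi_i(\xi')$ for all $\xi'\succ_i\xi$. Hence $u=\Psi(\xi)$ whenever $\Psi$ is continuous at $\xi$. By (F1), this holds $\pi$-almost everywhere, and so $\Psi\sharp\mu=\square$. ∎

**Proof of Theorem 3.1.** Take $\sigma$ from Lemma 3.3, and $\Psi$ from Proposition 3.5 with $\mu=\sigma\sharp P_0$. Let $E$ be the Borel set of points of $\sigma(\mathbb R^2)$ where $\Psi$ is differentiable with invertible Jacobian. By (F1), (F2) and $\Psi\sharp\mu=\square$, we have $\mu(E)=1$. For $\zeta\in E$, the linear form $\langle\nabla\Psi_i(\zeta),\cdot\rangle$ is nonzero and nonnegative on the open cone $K_i$. Therefore
$$\langle\nabla\Psi_i(\zeta),v\rangle>0\qquad\text{for all }v\in K_i.\tag{4}$$

*Step 1: the mechanisms.* Put $h^a=\Psi\circ\sigma_a$. The function $h^a_i$ is non-decreasing in $x_i$. Take $U\sim\square$ and, for finite $x_{-i}$, define
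$$f_i(a,x_{-i},u_i)=\inf\{x_i\in\mathbb R:h^a_i(x)\ge u_i\}\in[-\infty,\infty].$$
This is non-decreasing in $u_i$. It is Borel, because the infimum may be taken over the rationals.

For infinite arguments, set $f_2(a,\pm\infty,\cdot)=\pm\infty$ and $f_1(a,\pm\infty,\cdot)=\mp\infty$. With these signs, no solution has an infinite coordinate. A finite point $x$ solves the system if and only if
$$h^a_i(x-\delta e_i)<u_i\le h^a_i(x+\delta e_i)\qquad\text{for all }\delta>0,\ i=1,2.\tag{5}$$

*Step 2: existence of a solution.* Fix $\zeta\in E$ and $u=\Psi(\zeta)$. At the point $\sigma_a^{-1}(\zeta)$ we have $h^a=u$. We also have $\partial_ih^a_i>0$ there, by (4) and Lemma 3.3. So this point satisfies (5).

*Step 3: uniqueness.* Let $x$ satisfy (5), and put $\xi=\sigma_a(x)$ and $v=\zeta-\xi$. By continuity of $\sigma_a$ and monotonicity of $\Psi_i$,
$$\Psi_i(\xi-w)\le u_i\le\Psi_i(\xi+w)\qquad\text{for all }w\in K_i.$$
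Suppose that $v\in\overline{K_i}$. For $w\in K_i$ and $0<\lambda<1$, the point $\zeta+\lambda(w-v)=\xi+(1-\lambda)v+\lambda w$ lies in $\xi+K_i$. So the value of $\Psi_i$ there is at least $u_i=\Psi_i(\zeta)$. Letting $\lambda\to0$ and then $w\to0$ gives $\langle\nabla\Psi_i(\zeta),v\rangle\le0$. The reverse inequality follows from (4). The case $v\in-\overline{K_i}$ is symmetric. Hence
$$v\in\pm\overline{K_i}\quad\Longrightarrow\quad\langle\nabla\Psi_i(\zeta),v\rangle=0.$$
By (4), $v$ lies in none of the four open quadrants $\pm K_1,\pm K_2$. It thus lies on an axis, and the implication applies to both values of $i$. So $\mathrm{Jac}(\Psi)(\zeta)v=0$, and $v=0$.

*Step 4: the counterfactual maps.* Steps 2 and 3 show that $\Psi$ is injective on $E$. By the Lusin–Souslin theorem, $\Psi(E)$ is Borel and $(\Psi|_E)^{-1}$ is Borel. The set $\Psi(E)$ has full measure, and on it the unique solution is
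$$g_a=T_{a\leftarrow0}\circ\sigma^{-1}\circ(\Psi|_E)^{-1}.$$
Thus $g_a\sharp\square=P_a$ and $g_{a'}\circ g_a^{-1}=T_{a'\leftarrow a}$. To have $g_a$ defined and injective everywhere, first remove a segment of $\sigma(\mathbb R^2)$ from $E$. Then extend $(\Psi|_E)^{-1}$ by a Borel injection of the remaining null set of noises into that segment.

*Step 5: continuity.* Under the additional assumptions, $\mathrm{Jac}(\sigma_a)$ maps the cone $\Gamma_i=\{v:v_i\ge L|v_{-i}|\}$ into $\overline{K_i}$. So $h^a_i$ is monotone for $\Gamma_i$, which gives
$$f_i(a,z',u_i)\le f_i(a,z,u_i)+L|z-z'|\qquad(z,z'\in\mathbb R).$$
Since $h^a_i$ takes values on both sides of $u_i\in(0,1)$, the function $f_i(a,\cdot,u_i)$ is below $+\infty$ somewhere and above $-\infty$ somewhere. It is therefore finite and $L$-Lipschitz on $\mathbb R$.

If $f_i(a,z,\cdot)$ had a jump at $u_i$, then $h^a_i$ would equal $u_i$ on a segment parallel to $e_i$. By monotonicity for $\Gamma_i$, it would equal $u_i$ on a nonempty open set. This is impossible, because $P_a$ has a positive density and $h_i^a\sharp P_a$ is uniform. So $f_i(a,\cdot,\cdot)$ is continuous on $\mathbb R\times(0,1)$, and we can restrict the model to real values. ∎

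## C Proofs of Section 4

**Proof of Lemma 4.5.** Consider a smooth function with positive definite Hessian that equals $\|x\|^2/2$ outside a ball. It is strongly convex, so its gradient is a diffeomorphism of $\mathbb R^d$. This gradient fixes every point outside the ball, and hence preserves the ball. Since the $B'_k$ are disjoint, it suffices to modify the potential $\|x\|^2/2$ in one of them. We take $c_k=0$.

*Item (i).* Choose a smooth non-decreasing function $\beta$ with $\beta=0$ on $[0,r_k]$, $\beta>0$ on $(r_k,\infty)$ and $\beta=1$ on $[r'_k,\infty)$. Let $\psi$ be the function with $\nabla\psi(x)=\beta(\|x\|)x$ that equals $\|x\|^2/2$ outside $B'_k$. Then $\nabla^2\psi\succeq\beta(\|x\|)\mathrm{Id}$.

Fix $r''\in(r_k,r'_k)$, and a smooth cutoff $\chi$ supported in $B'_k$ and equal to $1$ on $B(0,r'')$. Put
$$\varphi(x)=\psi(x)+\tfrac\tau2\chi(x)\langle x,H_kx\rangle.$$
On $B(0,r'')$, its Hessian is at least $\tau H_k$. Elsewhere, it is at least $(\beta(r'')-O(\tau))\mathrm{Id}$. So $T=\nabla\varphi$ works for small $\tau$.

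*Item (ii).* Fix a smooth cutoff $\chi$ supported in $B(0,2)$ and equal to $1$ on $B(0,1)$. Take
$$\varphi(x)=\tfrac12\|x\|^2+\tfrac12\chi(x/r_k)\langle x,(H_k-\mathrm{Id})x\rangle.$$
The bounds follow by scaling. The bound for $j=1$ makes the Hessian positive definite when $\theta$ is small. ∎

**Proof of Lemma 4.6.** *Step 1: a staircase.* Consider an edge $[v,v']$ of the wire. For small $\eta>0$, the segment from $v+\eta e_i$ to $v'-\eta e_i$ lies in the open set $O\cap\{v_i<x_i<v'_i\}$, and its vector $\Delta$ has $\Delta_i>0$. These open sets are disjoint for distinct edges.

Put $w=\Delta-\frac34\Delta_ie_i$, so that $w_i>0$ and $\|w\|<\|\Delta\|$. Replace the edge by a step $\eta e_i$, then $N$ repetitions of the three steps
$$\frac{3\Delta_i}{8N}e_i,\qquad\frac wN,\qquad\frac{3\Delta_i}{8N}e_i,$$
and a last step $\eta e_i$. The midpoints of the steps $w/N$ lie on the segment, with spacing $\|\Delta\|/N$. Around each midpoint, place a ball of radius $\beta\|\Delta\|/N$, where $\|w\|/(2\|\Delta\|)<\beta<1/2$. These balls are disjoint, and each contains its step in its interior. For small $r$, we can choose $N$ so that the radius lies in $[r,2r]$ and the doubled balls lie in the open set above.

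On these balls, use the matrix $H$ defined by
$$H^{-1}=\mathrm{Id}-e_ie_i^\top+\hat w\hat w^\top,\qquad\hat w=w/w_i.$$
It is positive definite and satisfies $H\hat w=e_i$. By (2), the function $h_i$ restricted to $G$ is non-decreasing in the direction $w$ inside each ball.

Suppose that the slope $\theta$ is small. For small $\eta$, we have $\|\Delta_{-i}\|\le2\theta\Delta_i$. Then $\|\hat w-e_i\|\le8\theta$, and so $\|H-\mathrm{Id}\|\le C\theta$. Also $\|w\|<\frac25\|\Delta\|$, so we can take $\beta=1/5$. This makes the doubled balls disjoint.

*Step 2: varying the step lengths.* We now have a path from $p$ to $q$ with steps $s^1,\dots,s^K$. Each step is either a positive multiple of $e_i$, or lies in the interior of a ball and follows the direction $w$ of that ball. The steps span $\mathbb R^d$, because the edges do. So there are linear forms $\lambda_l$ with $\sum_l\lambda_l(b)s^l=b$ for all $b\in\mathbb R^d$.

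Given $x\in B(p,\rho)$ and $x'\in B(q,\rho)$, put $b=(x'-q)-(x-p)$. The path that starts from $x$ with steps $(1+\lambda_l(b))s^l$ ends at $x'$. For $\rho$ small, independently of $T$, its steps keep their orientations and stay inside their balls.

Each vertex of this path is an affine function of $(x,x')$. That function is onto, as one sees by translating $x$ and $x'$ together. So for almost every $(x,x')$ all the vertices lie in $G$, and then $h_i(x)\le h_i(x')$. This proves (3) for $\lambda=\lambda'=0$. The general case follows because, for each $\lambda\ge0$, we have $h_i(x)\le h_i(x+\lambda e_i)$ almost everywhere. ∎

**Proof of Lemma 4.7.** Build the wires one at a time. For the current triple, let $Z$ be the union of the previous wires and of the endpoints of all other triples. It is a finite union of segments and points, and it contains neither $p$ nor $q$. For $v\notin Z$, the lines through $v$ that meet $Z$ lie in finitely many two-dimensional planes. Their union is null, since $d\ge3$.

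Choose $d-1$ intermediate vertices independently and uniformly in small balls around the points $p+\frac ld(q-p)$, for $1\le l<d$. Almost surely, the $d$ edges avoid $Z$ and are linearly independent. ∎

**Proof of Theorem 4.1.** Fix an integer $n\ge2$ and $\eta>0$ with $1/n+3\eta\le\varepsilon$ and $(2d+1)\eta\le\varepsilon$. When $i$ is fixed, we write $(\xi,z)$ for the point with $x_i=\xi$ and $x_{-i}=z$.

*Step 1: slabs.* For $i\in[d]$ and $1\le k<n$, let $t_{ik}=F_i^{-1}(k/n)$. Consider the *slab* $\{|x_i-t_{ik}|\le3\delta\}$ and its open *core* $\{|x_i-t_{ik}|<\delta\}$. Choose $0<\delta\le\varepsilon/2$ so that slabs with the same $i$ are disjoint and the union of all the slabs has mass at most $\eta$.

Let $O_i\subset\mathbb R^{d-1}$ be the open set of those $x_{-i}$ for which $x$ lies in no slab of a direction $j\ne i$. By Vitali's covering theorem, $O_i$ contains finitely many disjoint closed balls, with centers $z\in Z_i$ and radii $r_z<\delta$, whose union $D_i$ satisfies $\mathbb P(X_{-i}\in D_i)\ge1-2\eta$.

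*Step 2: funnels and wires.* For each $(i,k)$ and each $z\in Z_i$, define two *funnels* and two *gates*:
$$B^\pm_{ikz}=B\big((t_{ik}\pm2\delta,z),r_z\big),\qquad g^\pm_{ikz}=(t_{ik}\pm\delta,z).$$
Each funnel lies in the interior of its slab, misses the closure of its core, and misses every other slab. The funnels are therefore disjoint. The gates lie in no funnel and in no core.

For each $(i,k)$ and each pair $(z,z')\in Z_i^2$, take an $i$-wire from a point $(\xi,z)$ to a point $(\xi',z')$, where
$$t_{ik}-\delta<\xi<\xi'<t_{ik}+\delta.$$
Such a wire lies in the core, since $x_i$ increases along it. We choose all the endpoints distinct. By Lemma 4.7, we can then take all the wires disjoint.

Apply Lemma 4.6 in disjoint neighborhoods of the wires, each contained in the corresponding core. Add the funnels to the resulting balls, with matrix $H=\mathrm{Id}$. Enlarge all the balls slightly, so that they remain disjoint, stay in the slabs, miss the gates, and have radii less than $\delta$. Choose $\rho<\delta$ that is valid in (3) for all the wires, and such that no ball $B(g^\pm_{ikz},\rho)$ meets an enlarged ball.

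Finally, let $T$ be given by Lemma 4.5(i), with $\tau\delta<\rho/2$. It is the identity outside the slabs and moves points by at most $2\delta$. This proves item (i).

*Step 3: separation across a slab.* Consider a monotone representation, with functions $h_i$ as in Lemma 2.4. Fix $(i,k)$ and write $t=t_{ik}$. By (3), there is $b_{ik}\in[0,1]$ such that, for every $z\in Z_i$,
$$h_i\le b_{ik}\ \text{ a.e. on }B(g^-_{ikz},\rho),\qquad h_i\ge b_{ik}\ \text{ a.e. on }B(g^+_{ikz},\rho).$$

Let $x=(\xi,y)$ with $\xi<t-3\delta$ and $\|y-z\|<r_z$. Consider points
$$x'=(\xi',y)\in B^-_{ikz},\qquad x''=\big(\xi'',\,z+\tau(y-z)\big),\quad|\xi''-(t-\delta)|<\rho/2.$$
Then $x''\in B(g^-_{ikz},\rho)$, and so $T(x'')=x''$. On the funnel, $T$ is the homothety of ratio $\tau$ about its center. Hence $T(x')_{-i}=x''_{-i}$ and $T(x')_i<t-2\delta+\rho/2<\xi''$. Thus both $x'-x$ and $T(x'')-T(x')$ are positive multiples of $e_i$.

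By Fubini's theorem, for almost every such $x$ we can choose $\xi'$ and $\xi''$ so that $x,x',x''\in G$ and $h_i(x'')\le b_{ik}$. Then (2) gives $h_i(x)\le b_{ik}$. The funnels $B^+_{ikz}$ give the symmetric bound. Therefore, for almost every $x$ with $x_{-i}\in D_i$,
$$x_i<t_{ik}-3\delta\ \Rightarrow\ h_i(x)\le b_{ik},\qquad x_i>t_{ik}+3\delta\ \Rightarrow\ h_i(x)\ge b_{ik}.\tag{6}$$

*Step 4: conclusion.* The two sets in (6) have masses at least $k/n-3\eta$ and $1-k/n-3\eta$. Since $h_i(X)$ is uniform, we get $|b_{ik}-k/n|\le3\eta$.

With probability at least $1-(2d+1)\eta$, the point $X$ lies in no slab and satisfies $X_{-i}\in D_i$ for all $i$. On this event, if $(k-1)/n<F_i(X_i)<k/n$, then (6) and $0\le V_i\le1$ give, almost surely,
$$\frac{k-1}n-3\eta\le V_i\le\frac kn+3\eta.$$
Hence $|V_i-F_i(X_i)|\le1/n+3\eta\le\varepsilon$ for all $i$. ∎

**Proof of Corollary 4.2.** If $P_0$ is a product measure, apply Proposition 2.5(i). Conversely, suppose that for every $\varepsilon$ the map of Theorem 4.1 has a representation with independent noises. Then the law of $(F_i(X_i))_i$ is arbitrarily close to $\square$ in the Prokhorov distance, and so equals $\square$. Since the $F_i$ are injective, $P_0$ is a product measure. ∎

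**Proof of Lemma 4.8.** Put $M=m^2+1$ and $R=mM$, and let $n$ be a large multiple of $M$. Implicit constants depend only on $m$. Consider the lattices
$$\Lambda_\pm=\{(a,b)\in\mathbb Z^2:a\equiv\pm mb\pmod M\}.$$
The lattice $\Lambda_\pm$ contains $M\mathbb Z^2$ and $(m,\pm1)$. It is invariant under quarter turns, because $m^2\equiv-1$. Any $M$ consecutive points of a row or a column contain exactly one of its points. On the boundary of $[0,n]^2$, both lattices coincide with $M\mathbb Z^2$.

Let $J$ be the union of the two sheets
$$\{(a,b,\pm R):(a,b)\in\Lambda_\pm\cap[0,n]^2\}.$$
Then $|J|=2n^2/M+O(n)$.

*Direction 3.* Split $[0,n)^2$ into half-open blocks of side $M$. Each block contains $M$ points of each lattice. Match them arbitrarily, from the lower sheet to the upper one. The slopes are at most $\sqrt2M/(2R)\le1/m$. Leaving the remaining points as singletons gives $N_3=n^2/M+O(n)$.

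*Direction 1.* On the sheet at height $\pm R$, link each point to its translate by $(m,\pm1,0)$, whenever the latter is in $J$. On the side $b=0$, the lower points have no successor and the upper points have no predecessor. On the side $b=n$, the roles are reversed. Add the links
$$(a,0,-R)\to(a+2mR,0,R),\qquad(a,n,R)\to(a+2mR,n,-R)$$
whenever both ends are in $J$.

All the links have slope $1/m$ and increase $a$. Each point has at most one predecessor and one successor. So the links split $J$ into sequences, one for each point without a predecessor. Up to $O(1)$ exceptions, these are the points with $a<m$. Hence $N_1=2mn/M+O(1)$.

*Direction 2.* The quarter turn $(a,b)\mapsto(n-b,a)$ preserves both sheets, so we can take $N_2=N_1$.

As $n\to\infty$, the ratio $N_1N_2N_3/|J|^2$ tends to $m^2/M<1$. ∎

**Proof of Theorem 4.4.** Take $m$ large, and view the set $J$ of Lemma 4.8 as a subset of $\mathbb R^3\times\{0\}\subset\mathbb R^d$. For each $i\le3$ and each pair of consecutive points $p,q$ in a sequence of direction $i$, take an $i$-wire from $p+\eta e_i$ to $q-\eta e_i$. For small $\eta>0$, these endpoints are distinct. By Lemma 4.7, the wires can be taken disjoint, with slopes at most $2/m$.

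Apply Lemma 4.6 in disjoint neighborhoods, with a common value of $r$, and then Lemma 4.5(ii). We obtain a smooth regular CM map $T$, equal to the identity outside a compact set, with
$$\|D^j(T-\mathrm{Id})\|_\infty\le C'_{j,d}\,r^{1-j}/m\qquad(j\ge0).$$
We also obtain a radius $\rho<1/2$ that is valid in (3) for all the wires.

Fix $c$ with $N_1N_2N_3/|J|^2<c<1$. Choose $P_0$ with a smooth, everywhere positive density such that $P_0(B(p,\rho))\ge c/|J|$ for all $p\in J$.

Suppose that $(P_0,T)$ has a monotone representation with independent noises. Let $I_i(p)\subset[0,1]$ be the closed interval from the essential infimum to the essential supremum of $h_i$ on $B(p,\rho)$, and let $\omega_i(p)$ be its length. By (3), these intervals have disjoint interiors along each sequence of direction $i$. Hence $\sum_{p\in J}\omega_i(p)\le N_i$.

The ranks are independent and uniform, so
$$\frac c{|J|}\le\mathbb P\big(V_i\in I_i(p)\text{ for }i=1,2,3\big)=\omega_1(p)\,\omega_2(p)\,\omega_3(p).$$
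Hölder's inequality now gives
$$c|J|^2\le\Big(\sum_{p\in J}\big(\omega_1(p)\omega_2(p)\omega_3(p)\big)^{1/3}\Big)^3\le N_1N_2N_3,$$
which contradicts the choice of $c$.

Finally, replace $X$ by $X/r$ and $T$ by $x\mapsto T(rx)/r$. This change of scale does not affect the existence of a monotone representation with independent noises. The derivative bounds become $C'_{j,d}/m$, so $\|T-\mathrm{Id}\|_{C^\ell}\le\varepsilon$ for $m$ large enough. ∎
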